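# The Winner's Curse on Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

After $l$ pulls of each of $n$ independent arms, the rewards can be recombined into $l^n$ reward vectors. The greedy rule scores every available decision on these vectors and takes the winner. We determine how far this rule can be from the best possible one, over all decision problems with bounded payoffs. If some rule attains regret $\epsilon$ with $l$ pulls per arm, then with $2l$ pulls the winning score overestimates the optimal value by only $O(\epsilon\log\log(n/\epsilon))$. If regret $\epsilon$ is attainable whatever known prices are put on the decisions, then the greedy rule itself has regret $O(\epsilon\log\log n)$. The double logarithm is necessary, even for binary rewards. With $Kl$ pulls per arm, the worst-case factor has exact order $1+\log(1+\log n/\log K)$.

## 1 INTRODUCTION

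A bandit learner samples several independent sources of randomness and then acts on what it has seen. The action may be the choice of one arm. It may also be a route through a network, an auction for independent bidders, or a policy for a Markov decision process. The usual practice is to optimize the empirical model. The chosen decision then tends to look better than it is. This is called the winner's curse or optimizer's curse [Smith & Winkler, 2006], and it appears in reinforcement learning as maximization bias [van Hasselt, 2010].

For finding an arm of nearly largest mean, Median Elimination needs $O(n)$ pulls [Even-Dar et al., 2006]. [Narayanan & Ravindran, 2012] sought the same order while pulling all arms equally often. They compare arms through fractional moments of reward differences, and they analyse an average over all $l^n$ recombined vectors with the chromatic bound of [Janson, 2004]. That analysis does not go through. The $l^{n-1}$ vectors sharing one pull form a clique, so the bound credits only $l$ samples. One round of sampling is also known to cost an extra $\log n$ on that problem [Agarwal et al., 2017]. The underlying question remains open for general decisions: *given the pulls, how much can any selection rule gain over greedy selection on the recombined rewards?*

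[Guo et al., 2021] study this greedy rule as the product empirical reward maximizer. They prove it nearly optimal for the hardest problems with given support sizes, and for the hardest strongly monotone problems. [Cai & Daskalakis, 2017] and [Holzman et al., 2026] bound its estimation error one coordinate at a time, which loses a factor $n$ in accuracy. In reinforcement learning, its minimax optimality is known for particular classes of problems [Azar et al., 2013, Agarwal et al., 2020].

The closest comparison with the best rule for an *arbitrary* problem is the Main Converse Lemma of [Shalev-Shwartz et al., 2010], which treats one source of data. If regret $\epsilon$ is attainable from $l$ samples, it bounds the error of the empirical optimal value from $L$ samples by $O(\epsilon+L^{-1/2}+l^2/L)$. With $n$ arms the last term becomes $nl^2/L$, so the argument needs $L$ of order $nl^2/\epsilon$.

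We show that $L=2l$ suffices, at a doubly logarithmic cost in accuracy. We then bound the regret of the greedy rule, and we construct problems on which the bound is attained. The proof passes through a sequence of priors, each dominating the posterior mean of the one before. Priors with moments $e^{-b\sqrt j}$ make this sequence short.

Section 2 formulates the problem and states the results. Section 3 proves the optimality bounds, and Section 4 proves that they are tight. Section 5 gives two consequences, followed by conclusions and open questions.

## 2 PROPOSED FORMULATION & MOTIVATION

Arm $i$ gives rewards $R_i$ in a known standard Borel space, with an arbitrary unknown law $P_i$. The arms are independent, and $P=P_1\times\dots\times P_n$. A *problem* consists of a finite set $D$ of decisions with known payoffs $f_d(R_1,\dots,R_n)\in[0,1]$. No bound below depends on the size of $D$ or of the reward spaces. Write

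$$\mu_d(P)=E_P[f_d],\qquad \mu^*(P)=\max_d\mu_d(P).$$

Let $l=(l_1,\dots,l_n)$ be positive numbers of pulls, and let $\hat P^{\,l}$ be the product of the resulting empirical laws. Then $\mu_d(\hat P^{\,l})$ is the average of $f_d$ over all recombined vectors, and it is unbiased. For the payoff $(R_i-R_j)_+^\beta$, it is the preference $A_{ij}$ of [Narayanan & Ravindran, 2012]. The worst-case winner's curse is

$$W(l)=\sup_P\big\{E\,\mu^*(\hat P^{\,l})-\mu^*(P)\big\}.$$

The regret of the greedy rule needs a more careful benchmark. Take one arm with rewards in $\{1,\dots,2q\}$. Let the learner either bet on a set of $q$ values, winning 1 if the reward falls in it, or accept a sure $1-\alpha$. Accepting has regret at most $\alpha$ and needs no pulls. With at most $q$ pulls the greedy rule bets, and it loses $1/2-\alpha$ under the uniform law. One safe decision has hidden the difficulty of all the others. [Vapnik, 1998] introduced strict consistency to exclude such cases.

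We exclude them by allowing known prices $c\in\mathbb R^D$. Put

$$V_c(P)=\max_d\{\mu_d(P)-c_d\}.$$

The regret of a decision $d$ is $V_c(P)-(\mu_d(P)-c_d)$. A *rule* sees $l_i$ rewards of each arm $i$ and outputs a decision. It may randomize and may depend on $c$. This covers every adaptive procedure that pulls each arm $i$ at most $l_i$ times. Define

$$\epsilon_c(l)=\inf_{\text{rules}}\ \sup_P\ E[\text{regret}],\qquad \epsilon^*(l)=\sup_c\epsilon_c(l).$$

Thus $\epsilon_0$ is the ordinary minimax regret.

The *greedy rule* maximizes $\mu_d(\hat P^{\,l})-c_d$. Let $G(l)$ be the supremum of its expected regret over $P$, $c$ and ways of breaking ties. If $d^*$ is optimal and $\hat d$ is the greedy choice, the regret is at most

$$[\mu_{d^*}(P)-\mu_{d^*}(\hat P^{\,l})]+[\mu_{\hat d}(\hat P^{\,l})-\mu_{\hat d}(P)].$$

The first bracket has mean zero. Hence

$$\epsilon^*(l)\le G(l)\le U(l):=\sup_P E\max_d\{\mu_d(\hat P^{\,l})-\mu_d(P)\}.\tag{1}$$

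Our results go in the opposite direction. For $x\ge1$ and an integer $K\ge2$, let

$$\Lambda(x,K)=303+11\ln\Big(1+\frac{\ln x}{\ln K}\Big).$$

**Theorem 1.** For every problem, every $l$, every $K\ge2$ and every $\alpha\in(0,1]$,

$$W(Kl)\le\Lambda(n/\alpha,K)\,\epsilon_0(l)+\alpha .$$

**Theorem 2.** For every problem, every $l$ and every $K\ge2$,

$$G(Kl)\le U(Kl)\le\Lambda(n,K)\,\epsilon^*(l).$$

**Theorem 3.** Let $J\ge1$, $K\ge2$ and $l\ge2$ be integers, with $l$ the same for all arms, and let $n\ge K^{32\cdot4^J}$. There is a problem on $n$ arms with

$$\epsilon^*(l)\le 13/J,\qquad W(Kl)\ge2/5,\qquad G(Kl)\ge2/5 .$$

The last inequality already holds with zero prices.

Theorem 1 involves no prices. It says that a large winner's curse at a single distribution forces a large minimax regret on every rule.

For $n\ge K^{128}$, take $J=\lfloor\log_4(\ln n/(32\ln K))\rfloor$ in Theorem 3. This shows that the dependence on $n$ and $K$ in Theorems 1 and 2 is optimal up to an absolute constant. For smaller $n$, the factor $\Lambda(n,K)$ is bounded by an absolute constant.

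## 3 OPTIMALITY

Each $\mu_d$ is linear in the law of each arm. Suppose that random laws $Q_1,\dots,Q_n$ are independent given some information $O$, with conditional means $\bar Q_i$. Writing $Q$ and $\bar Q$ for the products, we have

$$E[\mu_d(Q)\mid O]=\mu_d(\bar Q),\qquad E[V_c(Q)\mid O]\ge V_c(\bar Q).\tag{2}$$

### 3.1 POSTERIOR MEAN BOUNDS

The first lemma is the classical expression of Bayes regret as a value of information [DeGroot, 1962], specialized to independent arms.

**Lemma 1.** Let the pairs $(Q_i,O_i)$ be independent over $i$, where $Q_i$ is a random law for arm $i$. Suppose that the record $O_i$ determines $l_i$ rewards which, given $Q_i$, are independent with law $Q_i$. Put $\bar Q_i=E[Q_i\mid O_i]$. Then

$$E\,V_c(Q)\le E\,V_c(\bar Q)+\epsilon_c(l).$$

*Proof.* Feed these rewards to a rule of worst-case expected regret $\epsilon$, and let $\hat d$ be its output. Then $E\,V_c(Q)\le E[\mu_{\hat d}(Q)-c_{\hat d}]+\epsilon$. Given the records and the rule's random seed, $\hat d$ is fixed and the $Q_i$ are independent. By (2), the last expectation equals $E[\mu_{\hat d}(\bar Q)-c_{\hat d}]$, which is at most $E\,V_c(\bar Q)$. Take the infimum over rules. ∎

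**A family of priors.** Fix $P$ and $c$, and let $\kappa=1-1/e$. For a random variable $u\in[0,1]$, define

$$Q_i^u=P_i+\frac{\kappa}{l_i}\sum_{s=1}^{l_i}u_{is}\,(\delta_{X_{is}}-P_i),\qquad \Phi(u)=E\,V_c(Q^u).$$

Here $\delta_x$ is a point mass, the $u_{is}$ are copies of $u$, the $X_{is}$ have law $P_i$, and all these variables are independent. Write $u\preceq v$ when $v$ stochastically dominates $u$.

**Lemma 2.** If $u\preceq v$, then $\Phi(u)\le\Phi(v)$.

*Proof.* Couple $u_{is}\le v_{is}$, independently over $i,s$. Let $X'_{is}$ equal $X_{is}$ with probability $u_{is}/v_{is}$, where $0/0=0$. Otherwise let it be a fresh draw from $P_i$. The random law built from the pairs $(v_{is},X'_{is})$ is distributed as $Q^v$. Given all the $u_{is},v_{is},X_{is}$, its factors are independent with means $Q^u_i$. Apply (2). ∎

Now toss a coin with head probability $u$ a Poisson(1) number of times. Let $H$ and $T$ count the heads and tails, and put

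$$u^+=\mathbf 1\{H\ge1\}\,E[u\mid H,T].$$

**Lemma 3.** We have $\Phi(u)\le\Phi(u^+)+\epsilon_c(l)$.

*Proof.* Fix an arm $i$ and perform $l_i$ independent rounds, each with a Poisson(1) number of trials. A trial picks $s\le l_i$ uniformly and tosses a coin with head probability $u_{is}$. It yields $X_{is}$ on heads and a fresh draw from $P_i$ on tails.

The reward of a round is the yield of its first trial, or a fresh draw from $P_i$ if it has no trial. A round has a trial with probability $\kappa$. Hence, given $Q_i^u$, the $l_i$ rewards are independent with law $Q_i^u$.

Let $O_i$ record all indices, tosses, yields and rewards. By Poisson splitting, the indices $s$ are picked independent Poisson(1) numbers of times. Let $H_s,T_s$ be their counts of heads and tails.

The likelihood of the weights is proportional to $\prod_s u_{is}^{H_s}(1-u_{is})^{T_s}$. If $H_s\ge1$, the point $X_{is}$ is known. If $H_s=0$, it still has law $P_i$ and is independent of $u_{is}$. Therefore

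$$E[Q_i^u\mid O_i]=P_i+\frac{\kappa}{l_i}\sum_s u_{is}^+\,(\delta_{X_{is}}-P_i).$$

The $u_{is}^+$ are independent copies of $u^+$, and they are independent of the points $X_{is}$. The posterior mean is thus distributed as $Q^{u^+}$, and Lemma 1 applies. ∎

Let $m_j=E[u^j]$, and suppose that $m_1>0$. Given $u$, the count $H$ is Poisson($u$). So for $j\ge1$,

$$\Pr\{H\ge j\}\le E\binom Hj=\frac{m_j}{j!}\le m_j.\tag{3}$$

Under the law of $u$ tilted by $u^j$, the increasing function $u$ and the decreasing function $(1-u)^k$ have nonpositive covariance. This gives

$$E[u\mid H=j,T=k]=\frac{E[u^{j+1}(1-u)^k]}{E[u^j(1-u)^k]}\le\frac{m_{j+1}}{m_j}.\tag{4}$$

### 3.2 A PRIOR THAT CONTRACTS QUICKLY

Starting from a constant $u$, repeated use of Lemma 3 reduces $E[u]$ only geometrically, and this would lose a factor $\log n$. To do better, we hide the large weights among many small ones, so that seeing a head is weak evidence of a large weight.

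Let $Z$ be standard normal and put $u_b=\exp(-b^2/(2Z^2))$. The variable $1/Z^2$ is stable of index $1/2$, with $E\,e^{-\lambda/Z^2}=e^{-\sqrt{2\lambda}}$ [Feller, 1971]. The moments of $u_b$ are therefore

$$m_j=e^{-b\sqrt j}.\tag{5}$$

We also need the bound

$$\Pr\{|Z|\ge z\}\ge\exp\big(-\max\{6,\tfrac23z^2\}\big)\qquad(z\ge0).\tag{6}$$

For $z\ge3$, it follows from the standard inequality $\Pr\{|Z|\ge z\}\ge\sqrt{2/\pi}\,\frac{z}{1+z^2}e^{-z^2/2}$. Indeed, $\sqrt{2/\pi}\,\frac z{1+z^2}e^{z^2/6}$ increases on $[3,\infty)$ and exceeds 1 at $z=3$. For $z<3$, it follows by monotonicity.

**Lemma 4.** If $b\ge6$ and $b'=\sqrt{6/5}\,b$, then $u_b^+\preceq u_{b'}$.

*Proof.* When $H\ge1$, (4) and (5) give

$$u_b^+\le\exp\Big(-\frac b{\sqrt{H+1}+\sqrt H}\Big)\le\exp\Big(-\frac{2b}{5\sqrt H}\Big).$$

For $y>0$, the event $u_b^+\ge e^{-y}$ thus requires $\sqrt H\ge\max\{1,2b/(5y)\}$. By (3) and (5),

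$$\Pr\{u_b^+\ge e^{-y}\}\le\exp\Big(-\max\Big\{b,\frac{2b^2}{5y}\Big\}\Big).$$

Put $z=b'/\sqrt{2y}$, so that $\frac23z^2=2b^2/(5y)$. By (6), the right side is at most $\Pr\{|Z|\ge z\}$, which equals $\Pr\{u_{b'}\ge e^{-y}\}$. ∎

### 3.3 OPTIMALITY OF THE GREEDY RULE

We claim that for every $x\ge1$ there is a variable $u$ such that

$$E[u]\le(2x)^{-10},\qquad E\,V_c(\hat P^{Kl})\le\Phi(u)+(\Lambda(x,K)-1)\,\epsilon_c(l).\tag{7}$$

**Entering the family.** As in [Shalev-Shwartz et al., 2010], we treat the empirical law as the unknown law. Let $Q_i$ be the empirical law of independent draws $X_1,\dots,X_{Kl_i}$ from $P_i$.

Draw $l_i$ indices uniformly from $\{1,\dots,Kl_i\}$, with replacement. Rename the distinct indices $1,2,\dots$ in order of first appearance, and output the points that carry the new indices. The renaming extends to a permutation of the points. Such a permutation changes neither their joint law nor $Q_i$. The outputs are therefore, given $Q_i$, independent with law $Q_i$.

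Let $O_i$ consist of the new indices and $X_1,\dots,X_{l_i}$. It determines the outputs, and

$$E[Q_i\mid O_i]=P_i+\frac1{Kl_i}\sum_{s\le l_i}(\delta_{X_s}-P_i).$$

This is $Q_i^t$ for the constant $t=1/(\kappa K)<1$. Lemma 1 gives

$$E\,V_c(\hat P^{Kl})\le\Phi(t)+\epsilon_c(l).$$

**Reaching the stable prior.** Let $v_r$ equal $t$ with probability $t^r$, and 0 otherwise. Then $v_r^+$ equals $t$ with probability $t^r(1-e^{-t})\le t^{r+1}$, and 0 otherwise. So $v_r^+\preceq v_{r+1}$.

Write $t=e^{-y}$. Since $\kappa\,2^{2/3}>1$, we have $y\ge\frac13\ln K$. Put $b_0=30y$, so that $b_0\ge10\ln K>6$. By (6),

$$\Pr\{u_{b_0}\ge t\}=\Pr\{Z^2\ge450y\}\ge t^{300}.$$

Thus $v_{300}\preceq u_{b_0}$. Lemmas 2 and 3 give $\Phi(t)\le\Phi(u_{b_0})+300\,\epsilon_c(l)$.

**Contracting.** Let $N=\lceil11\ln(1+\ln x/\ln K)\rceil$ and $b=(6/5)^{N/2}b_0$. Lemmas 2, 3 and 4, applied $N$ times, give

$$\Phi(u_{b_0})\le\Phi(u_b)+N\epsilon_c(l).$$

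Since $(6/5)^{11/2}>e$, we have $b\ge10\ln(Kx)$. Hence $E[u_b]=e^{-b}\le(2x)^{-10}$. In all we have paid $\epsilon_c(l)$ exactly $301+N$ times, and $301+N\le\Lambda(x,K)-1$. This proves (7).

#### 3.3.1 Case $c=0$

The payoffs lie in $[0,1]$, so $\mu^*(Q^u)-\mu^*(P)$ is at most the total variation distance between $Q^u$ and $P$. That distance is at most $\sum_i l_i^{-1}\sum_su_{is}$. Hence $\Phi(u)\le\mu^*(P)+nE[u]$. Taking $x=n/\alpha$ in (7) proves Theorem 1. ∎

#### 3.3.2 Case $c_d=\mu_d(P)$

With these prices, $E\,V_c(\hat P^{Kl})$ is the expectation in the definition of $U(Kl)$. It remains to bound $\Phi(u)$ by a multiple of $\epsilon^*(l)$.

**Lemma 5.** With these prices, $\Phi(u)\le20\,n\sqrt{E[u]}\;\epsilon^*(l)$.

*Proof.* Fix an arm $i$, and fix arbitrary laws for the other arms. Let $g_d(x)$ be the expected payoff of $d$ when $R_i=x$. For independent uniform signs $\sigma_s$, define

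$$S_r=\sup_{x_1,x_1',\dots,x_r,x_r'}E\max_d\sum_{s\le r}\sigma_s\big(g_d(x_s)-g_d(x'_s)\big),\qquad \Gamma=\max_{1\le r\le l_i}\frac{S_r}{\sqrt r},$$

with $S_0=0$. We first show, by the hypercube method of [Assouad, 1983], that

$$\Gamma\le20\sqrt{l_i}\;\epsilon^*(l).\tag{8}$$

Choose $r$ attaining $\Gamma$, and choose any points $x_s,x_s'$. Put $h_{ds}=g_d(x_s)-g_d(x_s')$ and $\gamma=\frac15\sqrt{r/l_i}$. Give arm $i$ the random law

$$\frac1{2r}\sum_{s\le r}\big[(1+\gamma\sigma_s)\delta_{x_s}+(1-\gamma\sigma_s)\delta_{x_s'}\big].$$

For this auxiliary problem, give decision $d$ the price $\frac1{2r}\sum_s(g_d(x_s)+g_d(x_s'))$. Its expected payoff minus its price is then $\frac\gamma{2r}\sum_s\sigma_sh_{ds}$.

For each of $l_i$ draws, let the record state the index $s$ and which member of the pair was drawn. Let $w_s$ be the posterior mean of $\sigma_s$. Lemma 1 gives

$$\epsilon^*(l)\ge\frac\gamma{2r}\Big(E\max_d\sum_s\sigma_sh_{ds}-E\max_d\sum_sw_sh_{ds}\Big).\tag{9}$$

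Condition on the numbers $N_s$ of draws with each index. The $w_s$ are then independent and symmetric. The conditional mean of $|w_s|$ is the total variation distance between $N_s$ tosses of coins with head probabilities $(1+\gamma)/2$ and $(1-\gamma)/2$. The Kullback–Leibler divergence of one toss is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Pinsker's and Jensen's inequalities give

$$E|w_s|\le\sqrt{3\gamma^2l_i/(2r)}\le1/4.$$

By symmetry we may write $w_s=\sigma_s'\int_0^1\mathbf 1\{|w_s|>y\}\,dy$, with independent uniform signs $\sigma'_s$ that are independent of the magnitudes. Therefore

$$E\max_d\sum_sw_sh_{ds}\le\Gamma\int_0^1E\sqrt{\#\{s:|w_s|>y\}}\;dy\le\Gamma\Big(\sum_sE|w_s|\Big)^{1/2}\le\frac{\Gamma\sqrt r}2 .$$

Taking the supremum over the points in (9) gives $\epsilon^*(l)\ge\gamma\Gamma/(4\sqrt r)$, which is (8).

Next, let $\xi_s$ be Bernoulli with mean $u_{is}$, and let $X'_{is}$ be an independent copy of $X_{is}$. Jensen's inequality, followed by symmetry, gives

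$$E\max_d\sum_su_{is}\big(g_d(X_{is})-E_{P_i}g_d\big)\le E\max_d\sum_s\xi_s\sigma_s\big(g_d(X_{is})-g_d(X'_{is})\big)\le\Gamma\sqrt{l_iE[u]}.$$

Multiply by $\kappa/l_i$ and use (8). When $P_i$ is replaced by $Q_i^u$, the largest increase among the $\mu_d$ thus has expectation at most $20\sqrt{E[u]}\,\epsilon^*(l)$, whatever the other laws are. Replace the arms one at a time, as in [Cai & Daskalakis, 2017], and add the $n$ bounds. ∎

Take $x=n$ in (7). Lemma 5 gives $\Phi(u)\le20n(2n)^{-5}\epsilon^*(l)\le\epsilon^*(l)$. Together with (1), this proves Theorem 2. ∎

## 4 SAMPLE COMPLEXITY

We now prove Theorem 3. For $l=2$ and any fixed $\epsilon>0$, it gives a problem on which $2n$ pulls attain regret $\epsilon$ at all prices. On the same problem, the greedy rule fails with $n^{1+a}$ pulls, for some $a=a(\epsilon)>0$.

### 4.1 A PROBLEM ON WHICH GREEDY SELECTION FAILS

Put

$$\tau_j=K^{-8\cdot4^j}\ \ (0\le j\le J),\qquad \rho=\tau_J,\qquad h=l-1,\qquad q=10nh.$$

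Then $\tau_{j+1}=\tau_j^4$, $\tau_0\le1/256$, $\rho\le1/J$ and $n\ge\rho^{-4}$.

Rewards lie in $\{1,\dots,q\}$. One decision, called *pass*, pays $1/2$. The other decisions are the *guesses* $d=(d_1,\dots,d_n)$, where each $d_i$ is a set of at most $h$ reward values. A guess pays $\psi(Y_d)$, where

$$Y_d=\frac1n\sum_i\mathbf 1\{R_i\in d_i\},\qquad \psi(y)=\frac1J\,\#\{0\le j<J:\ y\ge\tau_j\}.$$

Write $y_d=E[Y_d]$. By Chebyshev's inequality, any average $Y$ of $n$ independent variables in $[0,1]$ satisfies

$$\Pr\{|Y-EY|>\rho\}\le\rho^2/4.\tag{10}$$

The jumps of $\psi$ are more than $\rho$ apart. For every guess and every product law, we therefore have

$$|\mu_d-\psi(y_d)|\le2/J,\qquad \Pr\{|f_d-\mu_d|>3/J\}\le\rho^2/4.\tag{11}$$

Let all arms be uniform and all prices zero. Every guess has $\mu_d\le\Pr\{Y_d>0\}\le nh/q=1/10$, so $\mu^*=1/2$.

After $Kl$ pulls per arm, let $d_i$ be the set of the first $h$ rewards of arm $i$. Under $\hat P^{Kl}$ this guess has

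$$y_d\ge h/(Kl)\ge1/(2K)\ge\tau_0+\rho .$$

By (10), its score exceeds $9/10$. The winning score thus exceeds $\mu^*$ by at least $2/5$. The greedy rule chooses a guess and loses at least $2/5$. This proves the bounds on $W$ and $G$.

### 4.2 A RULE THAT SUCCEEDS AT ALL PRICES

Algorithm 1 builds a short list from $h$ pulls per arm and chooses from it with the last pull. The counting argument is in the spirit of the Johnson bound for list decoding.

**Algorithm 1** Cover and Validate

---

INITIALIZATION: Shift the prices so that the least is 0. Put *pass* and a decision of price 0 on the list. Pull each arm $h$ times.

DEFINE: $r_{i,k}$ is the $k$-th reward of arm $i$. A guess $d$ *covers* the position $(i,k)$ if $r_{i,k}\in d_i$.

LOOP over $1\le m\le J$ and $0\le j<J$:

1. Unmark all $nh$ positions.
2. While some guess of price at most $m/J$ covers at least $\tau_jnh/8$ unmarked positions, add one such guess to the list and mark the positions it covers.

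OUTPUT: Pull each arm once more. Return a listed decision that maximizes $f_d-c_d$ on this reward vector.

---

Each iteration of the loop adds at most $8/\tau_j$ guesses. The list therefore has at most $2+8J^2/\tau_{J-1}\le1/\rho$ members.

Fix $P$, and let $d^*$ be optimal. Its price is at most 1. We claim that, except with probability $\rho^2/4$, the list contains a decision of regret at most $6/J$.

This is clear if $d^*$ is *pass*. If $d^*$ is a guess with $\psi(y_{d^*})=0$, then by (11) the listed decision of price 0 has regret at most $2/J$. Otherwise, let $j<J$ be the least index with $y_{d^*}\ge\tau_j$, and write $\tau=\tau_j$.

**Many positions are reliable.** Let $\hat p_i(x)$ be the frequency of the value $x$ among the first $h$ rewards of arm $i$. Call $(i,k)$ *reliable* if $d^*$ covers it and

$$P_i(r_{i,k})\ge\frac\tau4\,\hat p_i(r_{i,k}).$$

Given $r_{i,k}=x$, the mean of $\hat p_i(x)$ is at most $1/h+P_i(x)$. By Markov's inequality, the probability that $(i,k)$ is covered by $d^*$ but is not reliable is at most

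$$\sum_{x\in d_i^*,\ P_i(x)>0}P_i(x)\,\frac{\tau\,(1/h+P_i(x))}{4P_i(x)}\le\frac\tau2 .$$

The fraction of reliable positions thus has mean at least $\tau/2$. It is an average over independent arms, and $\rho\le\tau/4$. By (10), it is at least $\tau/4$ except with probability $\rho^2/4$. Assume that this holds.

**Some listed guess is good.** Consider the iteration with this $j$ and with $m=\max\{1,\lceil Jc_{d^*}\rceil\}$. When it ends, $d^*$ covers fewer than $\tau nh/8$ unmarked positions. So at least $\tau nh/8$ reliable positions are marked.

At most $8/\tau$ guesses were added in this iteration. One of them, say $d$, covers at least $\tau^2nh/64$ reliable positions. Reliability depends only on the arm and the observed value, so

$$y_d=\frac1n\sum_iP_i(d_i)\ge\frac\tau4\cdot\frac{\tau^2}{64}\ge\tau^4=\tau_{j+1}.$$

Hence $\psi(y_d)\ge\psi(y_{d^*})-1/J$. We also have $c_d\le c_{d^*}+1/J$. By (11), the regret of $d$ is at most $6/J$, which proves the claim.

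**Validation.** The last reward vector is independent of the list. By (11) and a union bound, all listed decisions satisfy $|f_d-\mu_d|\le3/J$, except with probability $\rho/4$. When this and the claim both hold, the output has regret at most $12/J$.

The output always has $f_d-c_d\ge0$, because a decision of price 0 is listed. Its price is therefore at most 1 and its regret at most 2. The expected regret is at most

$$12/J+2(\rho/4+\rho^2/4)\le13/J .$$

This proves Theorem 3. ∎

### 4.3 BINARY REWARDS

Take $l=2$, and replace each arm above by a block of $q-1$ Bernoulli arms. Read a block as the index of its first 1, or as $q$ if it has none. The payoffs and Algorithm 1 use only these values, so $\epsilon^*(2)\le13/J$ still holds.

With success probabilities $1/q,1/(q-1),\dots,1/2$, the value of a block is uniform. Under $\hat P^{2K}$, the least possible value of a block has probability at least $1/(2K)$. The guess that names these least values again scores above $9/10$. Theorem 3 thus holds for $l=2$ with fewer than $10n^2$ Bernoulli arms, which leaves the order of $\Lambda$ unchanged.

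## 5 APPLICATIONS & RESULTS

**Planning with a simulator.** Consider a finite-horizon Markov decision process with stage-dependent transitions. Take one arm for each triple of stage, state and action. A pull returns a next state and a reward from any prescribed set of possibilities.

An episode uses each triple at most once. For any utility of trajectories with values in $[0,1]$, the utility of a policy is therefore a payoff $f_d$. The law $\hat P$ is the empirical model, and the greedy rule is certainty-equivalent planning.

Theorem 1 then applies to every prescribed transition structure, every such utility and every finite policy class. If some planner has regret at most $\epsilon$ with $l$ simulator calls per triple, the maximization bias of the empirical model with $2l$ calls is at most $(\Lambda(n/\epsilon,2)+1)\epsilon$. Here $n$ is the number of triples.

**Constraints in place of prices.** Let every arm have $l$ pulls. Suppose only that regret $\epsilon$ is attainable, without prices, on every nonempty subset of $D$. Then

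$$G(4l)\le\Lambda(n,2)\Big(\epsilon+\frac1l+\sqrt{\frac{\ln l}{2l}}\Big).\tag{12}$$

To prove this, take prices whose least value is 0. On the first $l$ pulls, run the assumed rules for the sets $\{d:c_d\le m/l\}$, $1\le m\le l$. For the least $m$ whose set contains an optimal decision, the output has expected regret at most $\epsilon+1/l$.

Choose among these $l$ outputs by average payoff minus price on $l$ fresh reward vectors. The argument for (1) and Hoeffding's maximal inequality bound the further expected loss by $\sqrt{\ln l/(2l)}$. This bounds $\epsilon^*(2l)$, and Theorem 2 gives (12).

## 6 CONCLUSIONS & FUTURE WORK

For every decision problem on independent arms,

$$\epsilon^*(2l)\le G(2l)\le U(2l)\le\Lambda(n,2)\,\epsilon^*(l).$$

Optimal selection at all prices, greedy selection and one-sided uniform convergence are therefore equivalent, up to twice the pulls and a factor of order $\log\log n$ in accuracy. A better selection rule, whether built on fractional moments or on any other statistic, can gain at most this factor. On some problems the full factor can be gained.

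The results compare rules under a cap on the pulls of each arm. They do not compare the greedy rule with procedures such as Median Elimination at an equal total budget. They also concern the expected regret of the final decision, and do not bound the regret incurred while sampling. The constants have not been optimized.

Two questions remain. The problems of Section 4 have exponentially many decisions, and the exact factor for polynomially many decisions is not determined here. We also do not know whether $\alpha$ is needed inside the double logarithm of Theorem 1.
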